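# Minimax estimation of fixed effects in a Lévy-driven mixed-effects model with unspecified nonignorable dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear mixed-effects model with a random intercept and Lévy-driven integrated Ornstein–Uhlenbeck system noise, in which the dropout hazard is an unknown functional of the whole unobserved past. Each of $N$ individuals is measured at baseline and at Poisson times of known intensity. Dropout times are recorded, and the hazard may react to post-baseline visits only after a fixed delay. For smooth covariates and under moment bounds, we determine the minimax rate of every linear combination of the fixed effects, with no logarithmic gap. The rate is $N^{-1/2}$ if the baseline mean determines the combination, $N^{-1/4}$ if the initial mean slope is also needed and suffices, and $N^{-1/(3\alpha+2)}$ otherwise. Here $\alpha\in[1,2]$ bounds the activity of the Lévy noise, and the hazard is bounded in $L^{\alpha/(\alpha-1)}$. An explicit three-stage estimator attains all three rates. The lower bounds hold even for known noise laws and bounded hazards. We also show that identifiability can fail if the delay is removed or a further random slope is added.

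## 1. Introduction

### 1.1. Background and motivation

Taylor, Cumberland and Sy [14] added an integrated Ornstein–Uhlenbeck (intOU) process to the linear mixed-effects model, so that the slope of each individual can change over time. Gaussian likelihood theory for this model was developed in [7]. Imamura and Masuda [6] allowed a general driving Lévy process with finite moments. They showed that the Gaussian quasi-likelihood still gives $\sqrt N$-consistent, asymptotically normal estimators with polynomial tail estimates.

One motivation of [6] is the imbalance caused by dropout, but the observation times in its theory are non-random. In practice, a patient often leaves a study because the true trajectory is deteriorating, and ignoring this biases the fixed effects [18]. We ask whether the system-noise structure alone allows this bias to be removed, and at what cost.

Nonignorable dropout destroys identifiability unless some structure is imposed [12]. The closest existing approaches are the following.

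- Joint models specify the hazard. See [16] for intOU noise and [19] for $\sqrt N$-asymptotics with shared random effects.
- Shadow-variable methods impose exclusion restrictions; see for example [4].
- The linear-increments method [5, 13] uses martingale random effects and needs no hazard model. It requires that remaining in the study until the next visit does not change the expected increment. This generally fails when the hazard depends on the latent slope or on the path between visits.
- Aue, Hörmann and Ofner [2] obtain rates, optimal up to logarithms, for the coefficient functions of a sparsely sampled Gauss–Markov process under outcome-dependent dropout.

Our response is not Markov and need not be Gaussian, and our hazard has no prescribed form, smoothness or Markov property. We find that the fixed effects are still estimable at polynomial rates, and we identify the optimal ones. Unlike in [6], the type of Lévy noise affects the rate itself. We know of no earlier minimax result in this setting.

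### 1.2. Setup and objective

We observe $N$ independent copies of one individual over the period $[0,1]$ and omit the individual index. The latent trajectory and its measurements are

$$U(t)=X(t)^\top\beta+b+\int_0^t\zeta(s)\,ds,\qquad d\zeta(t)=-\lambda\zeta(t)\,dt+dL(t),\tag{1.1}$$

$$Y_j=U(t_j)+\epsilon_j,\qquad 0=t_0<t_1<t_2<\cdots .$$

The scale of the system noise is absorbed in $L$. A filtration $(\mathcal F_t)$ represents the latent history and may contain further unobserved processes.

**Assumption 1.1.**

1. The covariate path $X\in C^3([0,1];\mathbb R^p)$ is $\mathcal F_0$-measurable, and its $C^3$-norm is bounded by a constant. If $X^\top e\equiv0$ a.s. for a vector $e$, then $e=0$.
2. The variables $b,\zeta(0),\epsilon_0$ are $\mathcal F_0$-measurable and centered given $X$. The process $L$ is a centered $(\mathcal F_t)$-Lévy process.
3. The times $(t_j)_{j\ge1}$ form a Poisson process with known, continuous, positive intensity $\rho$ on $[0,1]$. Their marks $(\epsilon_j)_{j\ge1}$ are i.i.d. and centered, with variance $\sigma_\epsilon^2$. This marked process is independent of $\mathcal F_1$.

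We do not require $\zeta$ to be stationary or independent of $b$. Let $\mathcal M_t$ be generated by the pairs $(t_j,\epsilon_j)$ with $0<t_j\le t$.

**Assumption 1.2.** Fix $\Delta>0$. The dropout time is

$$\tau=\inf\Big\{t\le 1:\int_0^ta(s)\,ds\ge\mathsf E\Big\},\qquad \inf\emptyset=\infty.$$

Here $a\ge0$ is progressively measurable for $(\mathcal F_t\vee\mathcal M_{t-\Delta})$, and $\mathsf E$ is standard exponential and independent of $\mathcal F_1\vee\mathcal M_1$. With $\tau^*=\tau\wedge1$, we observe $X$, $\tau^*$ and the pairs $(t_j,Y_j)$ with $t_j\le\tau^*$.

Thus the hazard may depend in any way on the latent past, including the current level and slope, and on measurements older than $\Delta$. Dropout exactly at a jump of $L$ is excluded. Put $S(t)=\exp(-\int_0^ta)=P[\tau>t\mid\mathcal F_1\vee\mathcal M_1]$. For $s\le1$ and any $\mathcal F_1\vee\mathcal M_1$-measurable process $F$ for which the expectations exist,

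$$E[F(\tau\wedge s)]=\int_0^sE[F(t)a(t)S(t)]\,dt+E[F(s)S(s)].\tag{1.2}$$

The *design*, meaning the law of $X$ together with $\rho$ and $\Delta$, is fixed throughout.

**Definition 1.3.** Let $\alpha\in[1,2]$ and $\alpha'=\alpha/(\alpha-1)\in[2,\infty]$. Let $K=(K_q)_{q\ge0}$ be positive constants. The class $\mathcal P_\alpha=\mathcal P_\alpha(K)$ consists of the models satisfying Assumptions 1.1 and 1.2 and the following bounds:

1. $|\beta|\le K_0$, $0\le\lambda\le K_0$ and $\operatorname{Var}L(1)\ge1/K_0$;
2. the $L^q$-norms of $b,\zeta(0),L(1),\epsilon_0,\epsilon_1$ are at most $K_q$, for $q=1,2,\dots$;
3. $E|L(t)|^\alpha\le K_0t$ and $\|a(t)\|_{\alpha'}\le K_0$ for $t\le1$.

For $\alpha=2$, condition 3 asks only for finite variance and a square-integrable hazard. For $\alpha<2$, its first part holds with a suitable $K_0$ if $L$ has no Gaussian component and its Lévy measure integrates $|x|^\alpha$. In particular, $\alpha=1$ covers compound Poisson and variance-gamma noise with bounded hazards.

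Let

$$G_0=X(0)^{\otimes2},\qquad G_1=X(0)^{\otimes2}+X'(0)^{\otimes2},$$

and let $V_0\subset V_1$ be the ranges of $EG_0$ and $EG_1$. For $c\ne0$ define

$$r_N(c,\alpha)=\begin{cases}N^{-1/2},&c\in V_0,\\ N^{-1/4},&c\in V_1\setminus V_0,\\ N^{-1/(3\alpha+2)},&c\notin V_1.\end{cases}$$

Our objective is to prove that, for all sufficiently large $K$,

$$\inf_{\hat\vartheta_N}\ \sup_{\mathcal P_\alpha}E\big|\hat\vartheta_N-c^\top\beta\big|\asymp r_N(c,\alpha),\tag{1.3}$$

where the infimum is over all estimators.

For example, let $X(t)=(1,g,t,gt,t^2,gt^2)^\top$ with a treatment indicator $g$. The baseline group difference has rate $N^{-1/2}$, and the difference in initial slopes has rate $N^{-1/4}$. The treatment effect at the end of the study has rate $N^{-1/5}$ over $\mathcal P_1$ and $N^{-1/8}$ over $\mathcal P_2$.

### 1.3. Outline

Section 2 constructs the estimator and proves the upper bound in (1.3), together with asymptotic normality and adaptation to $\alpha$. Section 3 proves the lower bound. Section 4 examines two structural assumptions, and Section 5 concludes.

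### 1.4. Basic notation

We write $x^{\otimes2}=xx^\top$, $\|\cdot\|_q$ for the $L^q(P)$-norm, $\mathbb P_N$ for the average over individuals, and $\theta=(\beta,\lambda)$. Constants in $\lesssim$ may depend on the design, $K$, $c$, fixed tuning choices and the moment order. They do not depend on $N$, the bandwidth or the model.

We use Rosenthal's inequality [11]: for independent centered $\xi_i$ and $q\ge2$,

$$E\Big|\sum_i\xi_i\Big|^q\le C_q\Big\{\Big(\sum_iE|\xi_i|^2\Big)^{q/2}+\sum_iE|\xi_i|^q\Big\}.$$

Total variation distance is denoted by $\mathrm{TV}$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

## 2. Stepwise estimation

### 2.1. Construction and asymptotics

The innovations $dL$ remain centered when stopped at $\tau$, whatever the hazard. This is a continuous-time form of the martingale idea in [5]. To use it, we need the average latent slope at the moment of dropout.

We estimate that slope by aligning measurements backwards from dropout, as in [3], with inverse-intensity weights, as in [9]. Lagged measurements serve as instruments for $\lambda$, as in [1].

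Fix $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$. For $0<h\le t\le1$, set

$$\langle f\rangle_h(t)=\int_0^1\phi(u)f(t-hu)\,du,\qquad D_h(t)=\frac1{h^2}\sum_{j\ge1}\phi'\Big(\frac{t-t_j}h\Big)\frac{Y_j}{\rho(t_j)}.$$

The variable $D_h(t)$ is observed when $t\le\tau^*$.

Choose a subvector $z$ of $(X',X'')$ whose components form a basis of the span of all components of $X'$ and $X''$ in $L^2(P\otimes dt)$. Then

$$X'=A_1^\top z,\qquad X''=A_2^\top z$$

for constant matrices $A_1,A_2$. Put $A(\lambda)=A_2+\lambda A_1$. Fix $0<\eta\le\min(\Delta/2,1/4)$ and define

$$J(t)=(t-2\eta)\begin{pmatrix}D_\eta(t-\eta)\\ z(t)\end{pmatrix}\quad(t>2\eta),\qquad J(t)=0\quad(t\le2\eta).$$

For $0<h\le\eta$, let $\Xi_h=(R_h,\Gamma_h,B_h,G_1)$, where

$$\begin{aligned}
R_h&=J(\tau^*)D_h(\tau^*)-\int_0^{\tau^*}J'(t)D_h(t)\,dt,\\
\Gamma_h&=\int_0^{\tau^*}J(t)\big(-D_h(t),\,z(t)^\top\big)\,dt,\\
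B_h&=X(0)Y_0+X'(0)D_h(h)1_{\{\tau>h\}}.
\end{aligned}$$

Products with $J$ or $J'$ are zero on $[0,2\eta]$. Define the rational map $\Phi(R,\Gamma,B,G)=(\beta,\lambda)$ by

$$\begin{pmatrix}\lambda\\ \kappa\end{pmatrix}=\Gamma^{-1}R,\qquad \beta=\big(G+A(\lambda)^\top A(\lambda)\big)^{-1}\big(B+A(\lambda)^\top\kappa\big).\tag{2.1}$$

Below, the superscript $+$ denotes the Moore–Penrose inverse.

**Stage 1 (whole study period).** Let $\tilde\theta(h)=(\tilde\beta,\tilde\lambda)=\Phi(\mathbb P_N\Xi_h)$. Replace it by zero if it is undefined or its norm exceeds $2K_0$.

**Stage 2 (initial slopes).** Let $s_0=N^{-1/4}$, $s_1=N^{-1/6}$ and $\sigma=\tau\wedge s_1$. For $y\in\mathbb R^p$ put

$$\Psi(y)=X(0)\big(Y_0-X(0)^\top y\big)+X'(0)\big(D_\sigma(\sigma)-\langle X'\rangle_\sigma(\sigma)^\top y\big)1_{\{\tau>s_0\}},$$

and set $\check\beta=\tilde\beta+(\mathbb P_NG_1)^+\mathbb P_N\Psi(\tilde\beta)$. This is a localized version of the unweighted averaging of individual slopes considered in [17].

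**Stage 3 (baseline).** Set

$$\hat\beta=\check\beta+(\mathbb P_NG_0)^+\,\mathbb P_N\big[X(0)(Y_0-X(0)^\top\check\beta)\big],$$

and replace it by zero if its norm exceeds $2K_0$.

No stage involves numerical optimization or estimation of the hazard.

**Theorem 2.1.** *There is $\eta_0>0$, depending only on the design and $K$, with the following property. Let $\eta\le\eta_0$, $\alpha\in[1,2]$ and $h=N^{-\alpha/(3\alpha+2)}$. For every $c\neq0$, every $q\ge1$ and all large $N$,*

$$\sup_{\mathcal P_\alpha}\|c^\top(\hat\beta-\beta)\|_q\lesssim r_N(c,\alpha),\qquad \sup_{\mathcal P_\alpha}\|\tilde\lambda-\lambda\|_q\lesssim N^{-1/(3\alpha+2)}.$$

*In particular, $\sup_{\mathcal P_\alpha}P[|c^\top(\hat\beta-\beta)|>x\,r_N(c,\alpha)]\lesssim x^{-q}$ for $x>0$.*

We keep $\eta\le\eta_0$ in the next two corollaries. The first gives confidence intervals by undersmoothing.

**Corollary 2.2.** *Fix a model in $\mathcal P_\alpha$. Suppose $Nh^3\to\infty$ and $Nh^{3+2/\alpha}\to0$; the choice $h=N^{-3/10}$ works for every $\alpha$. Then*

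$$\sqrt{Nh^3}\,(\tilde\theta(h)-\theta)\xrightarrow{\mathcal L}N(0,\Sigma).$$

*The matrix $\Sigma$ is the limit in probability of $h^3\hat\Phi'\hat C\hat\Phi'^\top$, where $\hat\Phi'=\Phi'(\mathbb P_N\Xi_h)$ and $\hat C$ is the sample covariance of $\Xi_h$. If $a>0$ and $\sigma_\epsilon>0$, the limiting variances for $\lambda$ and for each $c^\top\beta$ with $c\notin V_1$ are positive.*

The second uses Lepski's method [8]. Put $v(h)=(Nh^3)^{-1/2}\log N$, and consider the grid of points $\eta2^{-j}\ge N^{-1/3}$, $j\ge0$. Let $\hat h$ be the largest grid point $h$ such that $|\tilde\theta(h)-\tilde\theta(h')|\le2v(h')$ for all grid points $h'\le h$.

**Corollary 2.3.** *For every $\alpha\in[1,2]$ there is a constant $C$ such that*

$$\sup_{\mathcal P_\alpha}P\big[|\tilde\theta(\hat h)-\theta|>CN^{-1/(3\alpha+2)}\log N\big]\to0.$$

### 2.2. Proof of Theorem 2.1

Put $\mathcal G_t=\mathcal F_1\vee\mathcal M_t$ and $\bar U=1+\sup_t|U(t)|$. We will use three facts repeatedly.

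- The variables $a(t)$ and $S(t)$ are $\mathcal G_{t-\Delta}$-measurable, and $\|a(t)\|_2\le K_0$.
- The variables $J(t)$ and $J'(t)$ are $\mathcal F_{t-\eta}\vee\mathcal M_{t-\eta}$-measurable for $t>2\eta$.
- All moments of $\sup|\zeta|$, $\bar U$, $\sum_j|Y_j|$ and $\sup(|J|+|J'|)$ are bounded over the class. This follows from Doob's inequality and the Poisson law of the number of visits.

**Lemma 2.4.** *For $0<h\le t\le1$ and $q\ge1$,*

$$E[D_h(t)\mid\mathcal G_{t-h}]=\langle U'\rangle_h(t),\qquad E\big[|D_h(t)|^q\mid\mathcal G_{t-h}\big]\lesssim h^{1-2q}\bar U^q.$$

*Proof.* The marked visits in $(t-h,t]$ are independent of $\mathcal G_{t-h}$. By Campbell's formula, the conditional mean is $h^{-1}\int\phi'(u)U(t-hu)\,du$. Integration by parts gives the first claim.

For the second, $|D_h(t)|\lesssim h^{-2}\sum_{t-h<t_j\le t}(\bar U+|\epsilon_j|)$. The number of terms has $q$th moment $O(h)$. ∎

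#### 2.2.1. The population equations

Define $\Xi_0=(R_0,\Gamma_0,B_0,G_1)$ by replacing $D_h(t)$ with $U'(t)$ in $R_h$ and $\Gamma_h$, and $D_h(h)1_{\{\tau>h\}}$ with $U'(0)$ in $B_h$.

**Lemma 2.5.** *If $\eta\le\eta_0$, then $\Phi(E\Xi_0)=\theta$. Both inverses in (2.1), evaluated at $E\Xi_0$, are bounded uniformly over $\mathcal P_\alpha$.*

*Proof.* Put $\kappa=A(\lambda)\beta$. By (1.1),

$$dU'=(-\lambda U'+z^\top\kappa)\,dt+dL.$$

Since $J$ is Lipschitz and $J(0)=0$,

$$R_0=\int_0^{\tau^*}J\,dU'=\Gamma_0\begin{pmatrix}\lambda\\ \kappa\end{pmatrix}+\int_0^{\tau^*}J\,dL.$$

In the filtration $\mathcal F_t\vee\mathcal M_t\vee\sigma(\mathsf E)$, the process $L$ is a centered Lévy process, $J$ is predictable, and $\tau^*$ is a stopping time. The last integral therefore has mean zero. Also $EB_0=(EG_1)\beta$. It remains to bound the two inverses.

Suppose that $e$ lies in the kernel of $EG_1+A(\lambda)^\top A(\lambda)$. Then $m=X^\top e$ solves $m''+\lambda m'=0$ with $m(0)=m'(0)=0$, so $e=0$. Compactness of $[0,K_0]$ gives a uniform bound for the inverse.

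For $E\Gamma_0$, replace $1_{\{\tau>t\}}$ by $S(t)$ and condition on $\mathcal G_{t-2\eta}$. This replaces $D_\eta(t-\eta)$ by $\langle U'\rangle_\eta(t-\eta)$, which is within $O(\sqrt\eta)$ of $U'(t)$ in $L^2$. Hence, with a constant independent of $\eta$,

$$E\Gamma_0=\mathsf M\operatorname{diag}(-1,I)+O(\sqrt\eta),\qquad \mathsf M=E\int_0^1tS(t)\begin{pmatrix}U'(t)\\ z(t)\end{pmatrix}^{\otimes2}dt.$$

For a unit vector $y=(y_0,y_1)$, put

$$I_y=\int_0^1t\,(y_0U'+y_1^\top z)^2dt=\int_0^1t\,\big(y_0\zeta+(y_1+y_0A_1\beta)^\top z\big)^2dt.$$

We have $E[\zeta(t)\mid X]=0$ and $E\zeta(t)^2\ge te^{-2K_0}/K_0$. The components of $z$ are linearly independent and $\beta$ is bounded. Thus $EI_y\ge c_1>0$ and $\|I_y\|_2\le C_1$, uniformly.

By Markov's inequality, $P[S(1)<e^{-x}]\le K_0/x$. Consequently,

$$y^\top\mathsf My\ge e^{-x}\big(c_1-C_1\sqrt{K_0/x}\big).$$

Choose $x$ large and then $\eta_0$ small. ∎

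#### 2.2.2. Stage 1

**Lemma 2.6.** *For $h\le\eta$ and $q\ge1$,*

$$|E\Xi_h-E\Xi_0|\lesssim h^{1/\alpha},\qquad E|\Xi_h|^q\lesssim h^{1-2q}.$$

*Proof.* By (1.2), the biases of $R_h$ and $\Gamma_h$ are sums and time integrals of terms

$$E\big[F(t)\,(D_h(t)-U'(t))\,w(t)\big],\qquad F\in\{J,J'\},\quad w\in\{aS,S\},\quad t>2\eta.$$

Conditioning on $\mathcal G_{t-h}$ replaces $D_h(t)$ by $\langle U'\rangle_h(t)$. Moreover,

$$|\langle U'\rangle_h(t)-U'(t)|\lesssim h(1+\sup|\zeta|)+\int_0^1\phi(u)|L(t)-L(t-hu)|\,du.$$

These increments of $L$ are independent of $F(t)$. Therefore

$$\|F(t)(\langle U'\rangle_h(t)-U'(t))\|_\alpha\lesssim h^{1/\alpha}.$$

Hölder's inequality and $\|w(t)\|_{\alpha'}\lesssim1$ give the required bound.

The bias of $B_h$ equals $E[X'(0)\{\langle U'\rangle_h(h)S(h)-U'(0)\}]$. It is $O(h^{1/\alpha})$ because $\|\langle U'\rangle_h(h)-U'(0)\|_1\lesssim h^{1/\alpha}$ and $\|1-S(h)\|_2\le K_0h$.

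For the moments, (1.2), Lemma 2.4 and the Cauchy–Schwarz inequality give

$$E|J(\tau^*)D_h(\tau^*)|^q+E|B_h|^q\lesssim h^{1-2q}.$$

The integral terms have $q$th moments $O(h^{-q})$, since $\int_h^1|D_h|\lesssim h^{-1}\sum_j|Y_j|$. ∎

By Lemma 2.5, $\Phi$ is uniformly Lipschitz on a ball of fixed radius about $E\Xi_0$. Together with the truncation, this gives

$$|\tilde\theta(h)-\theta|\lesssim|\mathbb P_N\Xi_h-E\Xi_0|.$$

Note that $N^{1-q}h^{1-2q}=(Nh^3)^{-q/2}(Nh)^{1-q/2}$. Rosenthal's inequality and Lemma 2.6 now yield

$$\|\tilde\theta(h)-\theta\|_q\lesssim h^{1/\alpha}+(Nh^3)^{-1/2},\qquad 1/N\le h\le\eta.\tag{2.2}$$

For the bandwidth in the theorem, the right side is of order $N^{-1/(3\alpha+2)}\le N^{-1/8}$.

#### 2.2.3. Stages 2 and 3

We first show that

$$\|\mathbb P_N\Psi(\beta)\|_q\lesssim N^{-1/4}.\tag{2.3}$$

Take $N$ so large that $s_1\le\Delta$. On $[0,s_1]$, the hazard is then $\mathcal F_1$-measurable. Write $\bar\zeta(t)=\langle\zeta\rangle_t(t)$. By (1.2) and Lemma 2.4,

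$$E\Psi(\beta)=E\big[X'(0)\bar\zeta(\sigma)1_{\{\tau>s_0\}}\big].$$

Subtracting $E[X'(0)\bar\zeta(s_1)]=0$, we obtain

$$|E\Psi(\beta)|\lesssim\int_{s_0}^{s_1}\|\bar\zeta(t)-\bar\zeta(s_1)\|_2\,dt+s_0\|\bar\zeta(s_1)\|_2\lesssim s_1^{3/2}+s_0\lesssim N^{-1/4}.$$

For $q\ge2$, the same two results give

$$E|\Psi(\beta)|^q\lesssim\int_{s_0}^{s_1}t^{1-2q}dt+s_1^{1-2q}\lesssim N^{(q-1)/2}.$$

By Rosenthal's inequality, the $q$th central moment of $\mathbb P_N\Psi(\beta)$ is $O(N^{-q/4}+N^{(1-q)/2})=O(N^{-q/4})$. This proves (2.3).

Next, $\Psi(\tilde\beta)=\Psi(\beta)-(G_1-\Upsilon)(\tilde\beta-\beta)$, where

$$\Upsilon=X'(0)\big(X'(0)-\langle X'\rangle_\sigma(\sigma)1_{\{\tau>s_0\}}\big)^\top.$$

Since $|\Upsilon|\lesssim s_1+1_{\{\tau\le s_0\}}$ and $P[\tau\le s_0]\le K_0s_0$, we have $\|\mathbb P_N\Upsilon\|_q\lesssim N^{-1/6}$.

Let $\Pi_i$ be the orthogonal projection onto $V_i$. The range of $\mathbb P_NG_i$ lies in $V_i$ a.s. By Hoeffding's inequality, outside an event of exponentially small probability, $(\mathbb P_NG_i)^+$ is bounded and $(\mathbb P_NG_i)^+\mathbb P_NG_i=\Pi_i$ for $i=0,1$. Outside that event, and before the final truncation,

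$$\begin{aligned}
\check\beta-\beta&=(I-\Pi_1)(\tilde\beta-\beta)+(\mathbb P_NG_1)^+\big\{\mathbb P_N\Psi(\beta)+(\mathbb P_N\Upsilon)(\tilde\beta-\beta)\big\},\\
\hat\beta-\beta&=(I-\Pi_0)(\check\beta-\beta)+(\mathbb P_NG_0)^+\,\mathbb P_N[X(0)(b+\epsilon_0)].
\end{aligned}$$

The last terms on the two lines are $O(N^{-1/4})$ and $O(N^{-1/2})$ in every $L^q$. For the first line we used $1/6+1/8>1/4$.

If $c\in V_0$, then $(I-\Pi_0)c=0$. If $c\in V_1$, then $(I-\Pi_0)c$ lies in $V_1$ and is annihilated by $I-\Pi_1$. For other $c$ we use (2.2). This gives the three rates.

Finally, these moment bounds show that the truncation acts with probability $O(N^{-M})$ for every $M$. The truncated estimator is bounded, so the exceptional events are negligible. ∎

### 2.3. Proofs of the corollaries

*Proof of Corollary 2.2.* The variance formula for Poisson sums gives

$$h^3E[D_h(t)^2\mid\mathcal G_{t-h}]\to\varpi(t):=\frac{U(t)^2+\sigma_\epsilon^2}{\rho(t)}\int\phi'^2.$$

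Likewise $h^3E[D_h(h)^2\mid\mathcal G_0]\to\varpi(0)$. Both expressions are dominated by $C\bar U^2$.

The integral terms in $\Xi_h$ have second moments $O(h^{-2})$. By (1.2) and Lemma 2.4,

$$E|J(\tau^*)D_h(\tau^*)D_h(h)|\lesssim h^{-1}\|D_h(h)\|_4\lesssim h^{-11/4}.$$

Thus $h^3\operatorname{Cov}\Xi_h$ converges to a block-diagonal matrix $\Omega$. Its $R$-block is $E[J(\tau^*)^{\otimes2}\varpi(\tau^*)]$, its $B$-block is $E[X'(0)^{\otimes2}\varpi(0)]$, and its other blocks vanish.

The bound $N^{-1}E|h^{3/2}\Xi_h|^4\lesssim(Nh)^{-1}\to0$ gives Lyapunov's condition and $h^3\hat C\to\Omega$ in probability. The bias is negligible by Lemma 2.6. The delta method gives the result with $\Sigma=\Phi'(E\Xi_0)\Omega\Phi'(E\Xi_0)^\top$.

Now let $a>0$ and $\sigma_\epsilon>0$. If $y^\top J(\tau^*)=0$ a.s., then (1.2) implies $y^\top J=0$ a.e. Hence $y^\top E\Gamma_0=0$, so $y=0$. The $R$-block is therefore positive definite.

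The map $R\mapsto(\lambda,\kappa)$ is invertible, which settles the claim for $\lambda$. The $\kappa$-gradient of $c^\top\beta$ is $A(\lambda)y$, where $y=(EG_1+A(\lambda)^\top A(\lambda))^{-1}c$. If it vanishes, then $c=(EG_1)y\in V_1$. ∎

*Proof of Corollary 2.3.* Let $h_\alpha$ be the largest grid point not exceeding $N^{-\alpha/(3\alpha+2)}$. Apply (2.2), Chebyshev's inequality and a union bound. With probability $1-O(1/\log N)$, we have $|\tilde\theta(h)-\theta|\le v(h)$ at every grid point $h\le h_\alpha$. On this event $\hat h\ge h_\alpha$, and so $|\tilde\theta(\hat h)-\theta|\le3v(h_\alpha)$. ∎

## 3. Minimax lower bound

### 3.1. Statement

**Theorem 3.1.** *There is a sequence $K^*$ such that, for $K\ge K^*$ componentwise, $\alpha\in[1,2]$ and $c\ne0$,*

$$\liminf_{N\to\infty}\ r_N(c,\alpha)^{-1}\inf_{\hat\vartheta_N}\sup_{\mathcal P_\alpha}E|\hat\vartheta_N-c^\top\beta|>0.$$

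*For each $N$, the supremum can be restricted to two models that differ only in $\beta$ and the hazard, and that have the following properties:*

- *$\lambda=1$ and $\zeta$ is stationary;*
- *$X$, $b$, $\zeta$ and the errors are independent, and $b$ and the errors are standard normal;*
- *the hazard is $(\mathcal F_t)$-adapted and at most $2$.*

*For $\alpha=2$, one may take $L$ to be a standard Wiener process.*

Theorems 2.1 and 3.1 together prove (1.3). In particular, for $c\notin V_1$, the rate $N^{-1/8}$ is optimal even in the Gaussian intOU model with all covariance parameters known.

The proof lets dropout imitate a change in the noise law, by building the likelihood ratio into the survival probability. A likelihood ratio varies too abruptly to give a bounded hazard. We therefore introduce its factors one at a time, through a single-server queue as in [10]. Suitable service times make the imitation exact, except on a short interval just before $\tau^*$.

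### 3.2. Imitating a change of measure by dropout

Fix $X$ and let $\beta=0$ and $\lambda=1$. Take $b$ and the errors to be independent standard normal variables, independent of the system noise.

Let $h=1/n$ and $\xi_0=\zeta(0)$. For $1\le k\le n$, let $\xi_k$ be an $\mathcal F_{kh}$-measurable random element that determines the increments of $L$ on the block $((k-1)h,kh]$. Put

$$o_0=|\zeta(0)|,\qquad o_k=\sup_{(k-1)h\le t\le kh}|L(t)-L((k-1)h)|.$$

Consider two product laws $Q$ and $\tilde Q$ of $(\xi_0,\dots,\xi_n)$. Write $1+Z_k$ for the likelihood ratio of the $k$th marginal of $\tilde Q$ to that of $Q$.

**Lemma 3.2.** *Suppose that statistics $d_k=d_k(\xi_k)\ge0$ and a number $\omega\in[h,1]$ satisfy the following.*

1. *Each $d_k$ has the same law under $Q$ and $\tilde Q$, and $|\log(1+Z_k)|\le\log(1+d_k)$.*
2. *$Ed_k\le h/4$ and $\|d_k\|_q\lesssim h$ for every $q$.*
3. *The variables $\mu_k=E_Q[o_k\mid d_k]+E_{\tilde Q}[o_k\mid d_k]$ satisfy $\|\mu_k\|_4\lesssim\omega$ for $k\ge1$.*
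4. *Under both laws, $\||\zeta(0)|+\sup|L|\|_q\lesssim1$ for every $q$.*

*Let $\tilde P$ be the observation law under $\tilde Q$ with constant hazard $1$. There is an $(\mathcal F_t)$-adapted hazard $0\le a\le2$ such that the observation law $P_0$ under $Q$ and $a$ satisfies*

$$H^2(P_0,\tilde P)\lesssim h^3\omega^2+\|d_0\|_8^4.$$

*Proof.* **Step 1: the hazard.** Put $T_{-1}=0$ and $T_k=\max(kh,T_{k-1})+d_k$. Let $y_k(t)$ increase linearly from $0$ to $1$ on $[T_k-d_k,T_k]$ and be constant on either side. If $d_k=0$, then $Z_k=0$ and we set $y_k=0$. Using left derivatives, define

$$\Lambda(t)=\prod_{k=0}^n(1+y_k(t)Z_k),\qquad a(t)=1-\frac{\Lambda'(t)}{\Lambda(t)}.$$

These processes are adapted, because $y_k$ depends only on $d_0,\dots,d_k$ and vanishes on $[0,kh]$.

At most one factor of $\Lambda$ varies at any time. Condition 1 gives $|Z_k|\le d_k\min(1,1+Z_k)$, so $|\Lambda'/\Lambda|\le1$. Thus $0\le a\le2$ and $S(t)=e^{-t}\Lambda(t)$.

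**Step 2: exact matching.** For $0<t\le1$, let $k(t)=\min\{k\ge0:T_k\ge t\}$. It depends only on $t$ and $d=(d_0,\dots,d_n)$.

Let $\pi$ be the law of $\mathsf E\wedge1$. Relative to $Q\otimes\pi$, the densities of $(\xi,\tau^*)$ in the two models at $\tau^*=t$ are

$$(1+\chi Z_k)\prod_{j<k}(1+Z_j)\qquad\text{and}\qquad\prod_{j=0}^n(1+Z_j),\qquad k=k(t).\tag{3.1}$$

Here $\chi=y_k(t)-y_k'(t)$ for $t<1$, and $\chi=y_k(1)$ for $t=1$. In both cases $\chi$ is a function of $(t,d)$.

Condition 1 implies $E_Q[Z_j\mid d_j]=0$. Under $Q$, the $\xi_j$ are independent given $d$. Integrating out $(\xi_j)_{j\ge k}$ given $d$ therefore reduces both densities in (3.1) to $\prod_{j<k}(1+Z_j)$. Hence

$$\mathcal R=\big(b,\ \tau^*,\ d,\ (\xi_j)_{j<k(\tau^*)}\big)$$

has the same law in the two models. In particular, $\tau^*\sim\pi$ is independent of $d$ in both.

Since $0\le a\le2$, we have $0\le1+\chi Z_k\le2\{1+(1+Z_k)\}$. It follows that, in both models,

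$$E[o_j\mid\mathcal R]\le2\mu_j\quad\text{on }\{j\ge k(\tau^*)\}.\tag{3.2}$$

**Step 3: length of the unmatched interval.** Let $\bar k(t)=\lceil t/h\rceil$, so that $k(t)\le\bar k(t)$. Put

$$\nu(t)=\bar k(t)-k(t)+1,\qquad g(t)=t-(k(t)-1)_+h\le\nu(t)h.$$

Solving the recursion gives $T_k=\max_{0\le j\le k}(jh+d_j+\dots+d_k)$.

Suppose that $\nu(t)>l\ge2$, and set $k=\bar k(t)-l$. Then $T_k\ge t>(k+l-1)h$. So, for some $i\ge1$, the sum $d_{k-i+1}+\dots+d_k$ exceeds $(i+l-2)h$. It then exceeds its mean by at least $(i+l)h/4$. Rosenthal's and Markov's inequalities give, for $q>2$,

$$P[\nu(t)>l]\lesssim\sum_{i\ge1}\frac{i^{q/2}}{(i+l)^q}\lesssim l^{1-q/2}.$$

Therefore, uniformly in $t$ and for every $q$,

$$\|g(t)\|_q\lesssim h,\qquad \Big\|\sum_{j=k(t)\vee1}^{\bar k(t)}\mu_j\Big\|_3\lesssim\omega\sum_{l\ge0}P[\nu(t)>l]^{1/12}\lesssim\omega.\tag{3.3}$$

The second bound uses Minkowski's and Hölder's inequalities. Since $\tau^*$ is independent of $d$, (3.3) also holds at $t=\tau^*$.

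**Step 4: information in the unmatched interval.** From now on, evaluate $k,\bar k,g$ at $\tau^*$. Let $U^\circ$ be the trajectory obtained by deleting the contributions of $(\xi_j)_{j\ge k}$. It is $\mathcal R$-measurable and equals $U$ on $[0,\tau^*-g]$.

Put $\mathsf D=\sup_{t\le\tau^*}|U(t)-U^\circ(t)|$. Solving (1.1) and integrating by parts gives

$$\mathsf D\le2g\sum_{j=k}^{\bar k}o_j,\qquad \mathsf D\le4g\,\big(|\zeta(0)|+\sup|L|\big).\tag{3.4}$$

Given $\mathcal R$ and $U$, the post-baseline data form a Poisson process on $(0,\tau^*]$ with marks $N(U(t),1)$. Let $p_U$ be its density relative to the corresponding law $P^\circ$ for $U^\circ$. The baseline measurement has the same conditional law for $U$ and $U^\circ$. When $\mathsf D\le1$,

$$\|p_U-1\|_{L^2(P^\circ)}^2=\exp\Big\{\int_0^{\tau^*}\rho\,\big(e^{(U-U^\circ)^2}-1\big)dt\Big\}-1\lesssim g\,\mathsf D^2.$$

In either model, the density of the data given $\mathcal R$ is the mixture $\bar p=E[p_U\mid\mathcal R]$. Define $\bar p_1$ in the same way, with $p_U$ replaced by $1$ on $\{\mathsf D>1\}$. By Minkowski's inequality,

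$$\|\bar p_1-1\|_{L^2(P^\circ)}\lesssim\sqrt g\,E[\mathsf D\mid\mathcal R],\qquad \|\bar p-\bar p_1\|_{L^1(P^\circ)}\le2P[\mathsf D>1\mid\mathcal R].$$

Squared Hellinger distance is bounded by both the $\chi^2$-divergence and the $L^1$-distance. Hence

$$E\,H^2(\bar p,1)\lesssim E\big[g\,(E[\mathsf D\mid\mathcal R])^2\big]+P[\mathsf D>1].$$

By (3.3), (3.4) and condition 4,

$$P[\mathsf D>1]\le E\mathsf D^6\lesssim h^6\le h^3\omega^2.$$

By (3.2)–(3.4), the other term is at most a constant times

$$h^3\omega^2+E[g^3\mu_0^2\,1_{\{k=0\}}].$$

On $\{k=0\}$ we have $g=\tau^*\le d_0$, and $P[\tau^*\le d_0\mid d]\le d_0$. The last expectation is therefore at most $E[\mu_0^2d_0^4]\lesssim\|d_0\|_8^4$.

Both joint laws of $\mathcal R$ and the data are thus within the claimed distance of the same reference law. The triangle inequality compares them with each other, and discarding the unobserved variables cannot increase $H$. ∎

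### 3.3. Proof of Theorem 3.1

We use Le Cam's two-point method [15, Chapter 2]. For two laws with parameter values $\vartheta_0,\vartheta_1$, the sum of the absolute-error risks of any estimator is at least $|\vartheta_0-\vartheta_1|\{1-\mathrm{TV}(P_0^N,P_1^N)\}$. Also,

$$1-\mathrm{TV}(P^N,P'^N)\ge\tfrac12\{1-H^2(P,P')/2\}^{2N}.$$

It therefore suffices to find two models in the class whose values of $c^\top\beta$ differ by the order $r_N(c,\alpha)$, and an intermediate law $\tilde P$, such that

$$H^2(P_0,\tilde P)\lesssim N^{-1},\qquad \mathrm{TV}(\tilde P,P_1)=o(N^{-1}).\tag{3.5}$$

All estimates below are conditional on $X$ and uniform in $X$.

#### 3.3.1. The two hypotheses

Suppose first that $c\notin V_0$. We choose a vector $e$ with $c^\top e\ne0$, a block length $h=1/n$ and a scale $r$ as follows.

- If $c\notin V_1$, take $e\perp V_1$, $n=\lceil N^{\alpha/(3\alpha+2)}\rceil$ and $r=h^{1/\alpha}$.
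- If $c\in V_1\setminus V_0$, take $e\perp V_0$, $n=\lceil N^{1/4}\rceil$ and $r=h$.

In both cases $r\asymp r_N(c,\alpha)$ and $h\le r\le\sqrt h$. Put

$$m=X^\top e,\qquad f=m''+m',\qquad \delta=\gamma r,$$

where $\gamma>0$ is a small constant. Then $m(0)=0$ a.s. In the first case we also have $m'(0)=0$ a.s.

The model $P_1$ has $\beta=\delta e$, noise law $Q$ and hazard $1$. By (1.1), its observation law is also obtained from $\beta=0$ by the substitutions

$$\zeta(0)\mapsto\zeta(0)+\delta m'(0),\qquad L(t)\mapsto L(t)+\delta\int_0^tf.\tag{3.6}$$

The model $P_0$ has $\beta=0$, the same noise law $Q$, and the hazard of Lemma 3.2. It remains to choose $Q$ and $\tilde Q$.

#### 3.3.2. Wiener noise

Let $\alpha=2$. Under $Q$, let $L$ be a standard Wiener process and $\zeta(0)\sim N(0,1/2)$. Let $\tilde Q$ be the image of $Q$ under (3.6), so that $\tilde P=P_1$.

By the Cameron–Martin formula,

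$$\log(1+Z_k)=v_k(\mathsf G_k-v_k/2),$$

where $\mathsf G_k$ is $N(0,1)$ under $Q$ and $N(v_k,1)$ under $\tilde Q$. Here $v_0=\sqrt2\,\delta|m'(0)|$, and $v_k^2=\delta^2\int_{(k-1)h}^{kh}f^2$ for $k\ge1$. All the $v_k$ are $O(\gamma h)$.

The variable $|\mathsf G_k-v_k/2|$ has the same law under both measures. We may therefore take

$$d_k=\exp(v_k|\mathsf G_k-v_k/2|)-1.$$

Then $\|d_k\|_q\lesssim\gamma h$, and the conditions of Lemma 3.2 hold with $\omega=\sqrt h$ when $\gamma$ is small. Hence $H^2(P_0,P_1)\lesssim h^4\le N^{-1}$, which gives (3.5).

#### 3.3.3. Pure-jump noise

Let $\alpha\in[1,2]$. Under $Q$, let $L=L_1+L_2$ be the sum of two independent compound Poisson processes:

- $L_1$ has rate $2$ and jump density $e^{-|x|}/2$;
- $L_2$ has rate $1/h$ and jumps $ru$, with $u$ uniform on $[-1,1]$.

Let $\xi_k$ record the jumps of both processes in block $k$. Give $\zeta(0)$ the invariant law.

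For independent symmetric variables $x_i$ and $\alpha\le2$, we have $E|\sum x_i|^\alpha\le\sum E|x_i|^\alpha$. Since $r^\alpha\le h$, this gives $E|L(t)|^\alpha\le5t$. Also $\operatorname{Var}L(1)\ge4$, and $r^q/h\le1$ for $q\ge2$. Each cumulant of $L(1)$ and of $\zeta(0)$ is therefore bounded in $N$. Thus these models, like the Wiener models when $\alpha=2$, belong to $\mathcal P_\alpha(K^*)$ for a fixed $K^*$ and all large $N$.

The contribution of $L_1$ to $\zeta(0)$ has log-characteristic function

$$-\int_0^\infty\frac{2x^2e^{-2s}}{1+x^2e^{-2s}}\,ds=-\log(1+x^2).$$

It is thus standard Laplace. Consequently, the log-density of $\zeta(0)$ is Lipschitz with constant $1$.

Adding a drift to $L$ now gives a singular path law, so we imitate the drift by tilting the jumps. Let $\psi$ be the polynomial of degree at most $8$ satisfying

$$E[u^j\psi(u)]=1_{\{j=1\}},\qquad j=0,\dots,8.\tag{3.7}$$

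It exists because the Gram matrix of $1,u,\dots,u^8$ is invertible. Choose a constant $C_2>0$ bounding $|f(t)\psi(u)|$, and take $\gamma C_2\le1/2$.

Define $\tilde Q$ by making two changes to $Q$. Shift $\zeta(0)$ by $\delta m'(0)$. Give the normalized size $u$ of a jump of $L_2$ at time $t$ the density

$$\tfrac12\{1+\gamma hf(t)\psi(u)\},\qquad |u|\le1.$$

The number $n_k$ of jumps of $L_2$ in block $k$ is Poisson with mean $1$ under both laws. Set

$$d_0=e^{\delta|m'(0)|}-1,\qquad d_k=e^{2C_2\gamma hn_k}-1\quad(k\ge1).$$

Conditions 1 and 2 of Lemma 3.2 hold for small $\gamma$. Condition 3 holds with $\omega=r$, because $\mu_k\le2rn_k+4h$. Condition 4 holds because the tilted jump intensity is at most $3/2$ times the original one and the induced mean is $\delta\int_0^tf$. Since $d_0=0$ when $c\notin V_1$, in both cases we obtain

$$H^2(P_0,\tilde P)\lesssim h^3r^2+d_0^4\lesssim N^{-1}.$$

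We compare $\tilde P$ and $P_1$ by Lindeberg's replacement method. In both, dropout is independent of the trajectory. Condition on $\tau^*$ and on the $\ell$ measurement times. An increment $x$ of $L$ at time $s$ changes the response vector by $x\mathbf v(s)$, where

$$\mathbf v(s)=\big((1-e^{-(t_j-s)})_+\big)_j,\qquad |\mathbf v(s)|\le\sqrt\ell.$$

Let $F$ be the convolution of the indicator of a Borel set with the $N(0,I_\ell)$ error density. Then $\sup|\partial_{\mathbf v}^9F|\le C|\mathbf v|^9$ for an absolute constant $C$.

Let $\mathbf U^s$ be the latent response vector with the shifted initial slope, tilted jumps on $[0,s]$, and untilted jumps plus the drift $\delta f$ on $(s,1]$. Thus $s=0$ corresponds to $P_1$ and $s=1$ to $\tilde P$. Subtracting the two generators at time $s$ gives

$$\frac d{ds}EF(\mathbf U^s)=\gamma f(s)\,E\big[F(\mathbf U^s+ru\,\mathbf v(s))\,\psi(u)-r\,\partial_{\mathbf v(s)}F(\mathbf U^s)\big],$$

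where $u$ is uniform and independent of $\mathbf U^s$. By Taylor's formula and (3.7), the right side is $O(r^9\ell^{9/2})$.

Integrating over $s$ and the visits, and using $r\le N^{-1/8}$, we get

$$\mathrm{TV}(\tilde P,P_1)\lesssim r^9\le N^{-9/8}.$$

This proves (3.5).

#### 3.3.4. The case $c\in V_0$

Take hazard $1$ and $L=L_1$, or Wiener noise if $\alpha=2$. Compare $\beta=0$ with $\beta=c/\sqrt N$. Even if $b$ and $\zeta$ are revealed, the Kullback–Leibler divergence for one individual is at most

$$\frac1{2N}E\sum_j(X(t_j)^\top c)^2\lesssim N^{-1}.$$

Thus (3.5) holds with $\tilde P=P_1$. This completes the proof of Theorem 3.1. ∎

## 4. Remarks on the structural assumptions

We have assumed a positive delay $\Delta$. We have also restricted the random effects to the initial level and slope $(b,\zeta(0))$, whereas [6] allows a general random-effect design. The next result shows that neither restriction can simply be dropped.

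**Proposition 4.1.** *Consider the Wiener model of Theorem 3.1, and let $m=X^\top e$ with $|e|$ sufficiently small. Suppose that one of the following holds.*

1. *The value $\Delta=0$ is allowed, and $m(0)=0$ a.s.*
2. *A term $b_1t$ is added to $U(t)$, with $b_1$ an independent, $\mathcal F_0$-measurable standard normal variable, and $m(0)=m'(0)=m''(0)=0$ a.s.*

*Then there are two hazards, each satisfying $\sup_t\|a(t)\|_q<\infty$ for all $q<\infty$, under which $\beta=0$ and $\beta=e$ give the same observation law.*

*Proof.* In each case we choose a latent scalar $w$, an increasing history $O_t$ containing the measurements up to time $t$, and a shift $y(t)$ with $y(0)=0$. Let $p_0$ and $p_1$ be the densities of $(O_t,w)$ without dropout, under $\beta=0$ and $\beta=e$ respectively. Define

$$\varrho(t,w)=\log\frac{p_1(t;O_t,w-y(t))}{p_0(t;O_t,w)}.$$

In case 1, take $w=b$ and $y=m$. Let $O_t$ consist of $X$, the path $\zeta|_{[0,t]}$ and the measurements up to $t$. Put $Y_j^\circ=Y_j-\int_0^{t_j}\zeta$. The factor contributed to the ratio by a new visit equals $1$ at the time of that visit. Hence $\varrho$ is absolutely continuous in $t$, and

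$$\partial_t\varrho=m'(t)\Big\{w-m(t)-\sum_{0\le t_j\le t}\big(Y_j^\circ-w+m(t)-m(t_j)\big)\Big\}.$$

In case 2, take $w=b_1$ and $y=f=m''+m'$. Let $O_t$ consist of $X$, $U'(0)$, the path $U|_{[0,t]}$ and the measurements up to $t$. Given $w$, the process

$$M(t)=U'(t)-U'(0)+U(t)-U(0)$$

is a Wiener process with drift $w$ or $w+f(t)$ under the two hypotheses. Under both, $w$ given $U'(0)$ is $N(2U'(0)/3,\,1/3)$. The Cameron–Martin formula and integration by parts give

$$\partial_t\varrho=f'(t)\Big\{3(w-f(t))-2U'(0)-M(t)+\int_0^t\big(w+f(s)-f(t)\big)ds\Big\}.$$

Write $[w]=\sqrt{1+w^2}$. In both cases $\varrho(0,w)=0$ and $|\partial_t\varrho|\le C_t[w]$, where $C_t$ is nondecreasing and has all moments. For a large constant $C$, one can take

$$C_t=C\sum_{0\le t_j\le t}(1+|Y_j^\circ|)\quad\text{in case 1},\qquad C_t=C\Big(1+|U'(0)|+\sup_{s\le t}|M(s)|\Big)\quad\text{in case 2}.$$

Define cumulative hazards by

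$$\mathsf A_1(t,w)=4[w]\int_0^tC_s\,ds,\qquad \mathsf A_0(t,w)=\mathsf A_1(t,w-y(t))-\varrho(t,w).$$

For small $e$ we have $|y|+|y'|\le1/2$. Therefore

$$\partial_t\mathsf A_0\ge4C_t\big([w]-\tfrac12\big)-C_t[w]\ge0.$$

Both hazards are $O(C_t[w])$ and have the required measurability. By construction,

$$e^{-\mathsf A_0(t,w)}p_0(t;O_t,w)=e^{-\mathsf A_1(t,w-y(t))}p_1(t;O_t,w-y(t)).$$

Integrating over $w$ shows that the two models agree on all events $\{\tau>t,\ O_t\in B\}$ with $t\le1$. These events form a $\pi$-system, and the $\sigma$-field they generate determines the observed data. ∎

## 5. Concluding remarks

Under Assumptions 1.1 and 1.2 and the bounds of Definition 1.3, the fixed effects can be estimated without specifying the noise laws or the dropout hazard. The exact cost in rate is given by (1.3). It arises from uncertainty about the latent slope just before dropout and is present even when the noise laws are known. Over these classes, no estimator is uniformly $\sqrt N$-consistent for a combination outside $V_0$.

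Several questions remain. We have not optimized constants or studied finite-sample performance. For $\lambda$ we have proved only an upper bound, and we have not considered the variance parameters. Our construction also needs visits that can fall arbitrarily close to the dropout time, so it does not cover a fixed visit schedule.
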